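# Massive Multi-Player Bandits with Unknown Interference: Near-Optimal Throughput in Θ(log N) Packets without Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing guarantees for massive multi-player bandits assume orthogonal channels and rely on a coordinator or on messages. We remove both requirements. Each of $N$ rarely active devices has its own unknown channel qualities, suffers unknown pairwise interference, and observes only the acknowledgements of its own packets. We prove that whenever interference is reciprocal, the devices can come within any fixed $\varepsilon$ of the globally optimal throughput after $O(\log N)$ packets each. They need no identifiers or shared randomness, and the interference graph may be arbitrary, even disconnected. We also prove that $\Omega(\log N)$ packets are necessary. Finally, we show that reciprocity cannot be dropped: without it, every algorithm needs $\Omega(\sqrt N)$ packets per device, even when all devices interfere with one another.**

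## I. Introduction

Low-power wide-area networks serve large populations of devices that transmit rarely. A device learns little about its radio environment beyond whether each packet was acknowledged. Since its battery limits the number of packets it can send, a learning rule scales only if the number of packets it needs grows very slowly with the size of the network.

We consider $N$ devices, each of which has a packet to send with probability of order $1/N$ per slot and chooses among $K$ radio settings. Whether two simultaneous packets collide depends in an unknown way on both devices and both settings. We ask how many packets each device must send, with no exchange of messages, before the whole network operates near its optimum.

**Massive Multi-Player Bandits.** Dakdouk, Féraud, Varsier, Maillé and Laroche [1], extending [2], treat devices as players with individual activation probabilities and settings as arms. Their analysis assumes orthogonal arms, identical arm qualities for all players, and messages relayed by the gateway. They point out that their LoRa simulator violates the first two assumptions, and they leave the removal of these assumptions to future work.

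Without these assumptions, there are about $N^2K^2$ unknown parameters instead of $K$. In $O(N\log N)$ slots a device meets only $O(\log N)$ others on average, and it never learns which ones. Even with known parameters the objective is nonconvex: for two channels and weak interference along a graph, it is Max-Cut to first order.

**Related Work.** For orthogonal arms, [1] obtains regret of order $T^{2/3}$ when activation probabilities are equal. Richard, Boursier and Perchet [3] improve this to order $\sqrt{T\log T}$ with a coordinator, and give constant or logarithmic instance-dependent bounds with limited communication. For unequal probabilities, Arroues-Paykin, Boursier and Perchet [4] prove that the allocation problem is NP-hard and that greedy allocation is an $e^{-\max_n p_n}$-approximation. They leave decentralized learning open.

Synchronous players can exchange bits through collisions [5], [6]. This does not scale here, because two given devices are active together only once in about $N^2$ slots.

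On symmetric conflict graphs, Cohen, Nedić and Srikant [7] reach a Nash equilibrium by channel monitoring. They also reach a proportionally fair optimum asymptotically, using messages between neighbors. Payoff-based dynamics can maximize welfare in the long run [8]. Logarithmic convergence times are known in large games for approximate equilibria [9], which need not be efficient. Gossip protocols find communities and eigenvectors quickly [10], [11], but they exchange real numbers and depend on spectral gaps. We know of no earlier algorithm that approaches the global optimum of an arbitrary unknown interference graph from acknowledgements alone in $o(N)$ packets per device.

Several of our ingredients have precedents:

- using reciprocity to learn the interference one causes [12];
- amplifying a weak bias by noisy majorities [13];
- power iteration from a random start [10], [11];
- guessing aggregate fields in dense optimization [14];
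- correlated rounding of fractional labels [15].

The main new ingredient is an amplifier, run by the collisions themselves, that magnifies all significant eigendirections of an unknown matrix by almost the same factor, of order $\sqrt N$.

**Contributions and paper organization.** For fixed accuracy, number of arms and traffic parameter, the number of packets that each device needs is as follows.

| Setting | Packets per device | Reference |
|---|---|---|
| Coordinator, any interference | $O(1)$ | Remark 1 (standard) |
| No communication, reciprocal interference | $\Theta(\log N)$ | Theorems 2 and 3 |
| No communication, general interference | $\Omega(\sqrt N)$ | Theorem 4 |

Section II presents the model. Section III shows how to exploit guesses of two interference fields. Section IV shows how to produce these guesses and states the regret bounds. Section V discusses LoRa, and Section VI concludes. Proofs are in the appendix.

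## II. Massive Multi-Player Bandits with Unknown Interference

### A. Underlying assumptions

1) **Devices are rarely active:** In each slot, device $n$ is independently active with probability $p_n\in[1/(\kappa N),\kappa/N]$, where $\kappa\ge1$ is an integer.
2) **Knowledge is local:** Device $n$ knows $N$, $K$, $\kappa$, its own $p_n$ and the slot number.
3) **Acknowledgements are the only feedback:** There is no sensing, and packets carry no protocol information.
4) **A device may drop a packet:** An active device either transmits on one arm or stays idle, like the unassigned players of [4]. An idle device earns and observes nothing.

### B. Problem Formulation

A *link* is a pair $u=(n,k)$ of a device and an arm. We write $n(u)$ for its device and $M=NK$ for the number of links. If $X$ is the set of links used in a slot, the packet on $u\in X$ is acknowledged with probability
$$\theta_u\prod_{u'\in X}(1-c_{uu'}).\tag{1}$$
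The parameters $\theta_u,c_{uu'}\in[0,1]$ are unknown, with $c_{uu'}=0$ when $n(u)=n(u')$. The joint law of a slot's acknowledgements depends only on $X$ and is otherwise arbitrary. An acknowledged packet earns $\xi_u\in[0,1]$. This weight is known to its device and can encode an energy penalty, as in [1].

**Definition 1** (Reciprocity)**.** *The network is reciprocal if $c_{uu'}=c_{u'u}$ for all $u,u'$.*

A *policy* $\pi$ gives the probability $\pi_u$ that device $n(u)$ uses link $u$ when active. Its throughput is
$$\mu(\pi)=\sum_u p_{n(u)}\pi_u\xi_u\theta_u\prod_{n}\Big(1-p_n\sum_{u':\,n(u')=n}c_{uu'}\pi_{u'}\Big).\tag{2}$$
Let $\mu^*=\max_\pi\mu(\pi)$. Since (2) is affine in each device's probabilities, a deterministic policy attains the maximum.

**Definition 2** (Regret and learning time)**.** *The regret $R(T)$ is $T\mu^*$ minus the expected total reward in $T$ slots. The $\varepsilon$-learning time of an algorithm on a class of networks is the least $T_0$ such that $R(T)\le\varepsilon T$ for all $T\ge T_0$ and all networks in the class.*

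Each slot contributes between $0$ and $\kappa$ to the regret. A learning time $T_0$ corresponds to $\Theta(T_0/N)$ packets per device.

### C. Discussion

**Remark 1.** A coordinator that sees everything has learning time $O(N)$. Let the set $\mathcal N_t$ of active devices play uniformly among their $K+1$ options. For a deterministic policy $\pi$, multiply the slot's reward by $(K+1)^{|\mathcal N_t|}$ if all these devices followed $\pi$, and by zero otherwise. The result has mean $\mu(\pi)$ and second moment at most $e^{4\kappa(K+1)}$. A median of means and a union bound over the $(K+1)^N$ policies give the claim.

**Remark 2.** Assumption 4 is necessary. Take $K=2$, $\xi=1$, $p_n=p=1/(4N)$, two groups of $N/2$ devices and a hidden arm $k^*$. Put $c=1$ between the first group's links on $k^*$ and all links of the second group, and $c=0$ elsewhere. Put $\theta=(1-p)^{N/2}$ on the first group's other arm, and $\theta=1$ elsewhere.

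If every packet must be sent, a device of the first group sees the same acknowledgement law on both arms and cannot learn $k^*$. For one value of $k^*$, at least half of this group uses it on average. The regret is then linear forever.

## III. Collaborative Exploitation without Messages

Fix $\varepsilon\in(0,1)$ and set
$$\Lambda=\kappa K,\qquad \delta=\frac{\varepsilon}{14\Lambda},\qquad\eta=\frac{\delta^2}{4\Lambda^2}.$$
We call a quantity that depends only on $\varepsilon,K,\kappa$ *polynomial* if it is at most $(2\Lambda/\varepsilon)^{O(1)}$. We call it *exponential* if it is at most the exponential of a polynomial quantity. Up to and including Theorem 2, the network is reciprocal and $N$ exceeds a sufficiently large exponential quantity.

### A. Candidate policies

The devices first *calibrate*. For $\lceil64\kappa M\delta^{-3}\ln M\rceil$ slots, each link is used with probability $\delta/(2\kappa M)$ per slot. Let $\hat\theta_u$ be its empirical success rate, or zero if it was never used. Only the links in $U=\{u:\hat\theta_u\ge2\delta\}$ are kept. Write $U_n$ for those of device $n$.

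From now on, vectors are indexed by $U$, and each device stores its own coordinates. Products and exponentials of vectors are coordinatewise. Define
$$\langle v,w\rangle=\frac1M\sum_{u\in U}v_uw_u,\qquad \|v\|^2=\langle v,v\rangle,\qquad (Cv)_u=\frac1M\sum_{u'\in U}c_{uu'}v_{u'}.$$
We call $Cv$ the *field* of $v$. With $\rho_n=Np_n/\kappa\le1$ and $\omega_u=\xi_u\hat\theta_u$, put
$$Z=\Big\{z\ge0:\sum_{u\in U_n}z_u\le\rho_n\ \text{for all }n\Big\},\qquad F(z)=\langle z,\omega e^{-\Lambda Cz}\rangle.$$
A point $z\in Z$ represents the policy $\pi(z)$ equal to $z_u/\rho_{n(u)}$ on $U$ and to zero elsewhere.

**Lemma 1.** *With probability at least $1-1/N$, we have $\theta_u\ge\delta$ on $U$, $|\mu(\pi(z))/\Lambda-F(z)|\le2\delta$ on $Z$, and $\max_ZF\ge\mu^*/\Lambda-5\delta$.*

Lemmas 2–8 and Theorem 1 are conditional on a calibration outcome with these properties.

The next lemma reduces global optimization to guessing two fields. The Euclidean projection $\Pi_Z$ acts separately on each device's coordinates, so rule (3) is local.

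**Lemma 2.** *There are $z^*,y^*\in[0,1]^U$ such that, whenever $\|f-Cz^*\|\le\eta$ and $\|f'-Cy^*\|\le\eta$, the point*
$$z(f,f')=\Pi_Z\Big(\frac{\omega e^{-\Lambda\max(f,0)}-\Lambda f'}{\delta}\Big)\tag{3}$$
*satisfies $F(z(f,f'))\ge\max_ZF-\delta$.*

The first field is the interference that a link suffers. The second is the harm it causes, which is also a field because of reciprocity.

### B. Selection algorithm

Suppose the devices hold candidates $z^1,\dots,z^J\in Z$. They may be unable to agree on the best one, since the network may be disconnected. It suffices that devices which interfere usually agree.

Device $n$ therefore keeps a probability vector $\sigma_n\in\mathbb R^J$ over the candidates. Put $\tilde\sigma^j_u=\sigma^j_{n(u)}$ and
$$\varphi_n^j=\frac1K\sum_{u\in U_n}z_u^j\omega_ue^{-\Lambda(Cz^j)_u},\qquad
(\mathcal L\sigma)_n^j=\frac1K\sum_{u\in U_n}\big(\sigma_n^j(C\mathbf 1)_u-(C\tilde\sigma^j)_u\big).\tag{4}$$
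These measure the device's own reward under candidate $j$ and its disagreement with its neighbors. Section IV builds a routine $\mathrm{Read}_\gamma(v)$ that estimates $Cv$ with root mean square error at most $\gamma$.

> **Algorithm 1** Select
>
> **Init:** $\beta=\Lambda^2J^4/\delta$, $I=\lceil\beta/\delta\rceil$, $Q=\lceil2\Lambda J/\delta\rceil$, $\gamma=\delta/(6\beta I\sqrt J)$. Each $\sigma_n$ is uniform.
>
> 1. Repeat $I$ times:
>    - Estimate the fields in (4) with $\mathrm{Read}_\gamma$, replacing negative readings by zero.
>    - Replace $\sigma_n$ by the projection onto the simplex of the resulting estimate of $\sigma_n-(\mathcal L\sigma)_n+\varphi_n/\beta$.
> 2. In all later slots, let $s$ cycle with the clock through $1/Q,2/Q,\dots,1$. Device $n$ follows candidate $j_n(s)=\min\{j:\sigma_n^1+\dots+\sigma_n^j\ge s\}$.

**Lemma 3.** *Let $z[s]\in Z$ be the point played at threshold $s$. Then*
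$$\mathbb E\,\frac1Q\sum_sF(z[s])\ge\max_jF(z^j)-4\delta.$$

## IV. Collaborative Exploration without Messages

### A. Principle

It remains to guess the two fields of Lemma 2. If each device draws its coordinates of $v$ at random, then $\sqrt M\,Cv$ matches any prescribed field, in the significant eigendirections, with probability bounded below independently of $N$. However, $Cv$ has size $M^{-1/2}$, so reading it directly would take order $N$ packets per device.

We amplify this fluctuation first. Power iteration would favor the leading eigenvector and destroy the guess. We use polynomial filters that are almost flat on the significant eigenvalues. The filters are short at the start, when sampling noise matters, and at the end, when the channel's nonlinearity matters. They are long in between. The errors then form a convergent series, while the total length stays $O(\log N)$.

### B. Description of the algorithm

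**Probe.** Let $\alpha=1/(3\kappa)$. A probe with input $v\in[-1,1]^U$ and size $m\ge2$ consists of two frames, $+$ and $-$, of $12\kappa mM$ slots each. In each slot of frame $\pm$, each device independently uses at most one of its links in $U$. It uses link $u$

- as a *test* with probability $\alpha/M$;
- as a *filler* with probability $\alpha(1\pm v_u)/M$.

These probabilities include activation. They are feasible because their sum for device $n$ is at most $3\alpha/N\le p_n$. Tests and fillers are both ordinary packets.

Link $u$ is *complete* if it has at least $m$ tests in each frame. In that case, $Y_u^\pm$ counts the acknowledgements of its first $m$ tests in frame $\pm$. Incomplete links output zero in the next two routines.

**Read.** $\mathrm{Read}_\gamma(v)$ runs a probe of size $m=\lceil10/(\alpha\delta\gamma)^2\rceil$ and outputs
$$\frac1{2\alpha}\ln\frac{\max(Y_u^-/m,\ \delta/3)}{\max(Y_u^+/m,\ \delta/3)}.$$

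**Lemma 4.** *If $\gamma\le1$ and $N\ge m$, then, conditionally on the past, $\mathbb E\|\mathrm{Read}_\gamma(v)-Cv\|^2\le\gamma^2$.*

**Vote.** Now fix
$$m=\Big\lceil\Big(\frac{1600}{\alpha\delta\eta}\Big)^2\Big\rceil,\qquad b=25\kappa m^2,\qquad\Gamma=(3b)^{2b^2},\qquad g=4\lceil\log_2\Gamma\rceil.$$
Let $\ell_0\ge g$ be the least integer such that
$$2\sum_{j\ge\ell_0}\Big((26+j)b^22^{-j/2}+e^{1-j/g}\Big)\le\frac{\eta}{10b}.\tag{5}$$
The numbers $m,b,g,\ell_0$ are polynomial. Put
$$r=4^{\ell_0},\qquad H=\ell_0+\lfloor\tfrac12\log_2M\rfloor,\qquad a(\ell)=2^{\ell-H}.$$
$\mathrm{Vote}(v)$ runs $r$ probes of size $m$ on $v$ and averages their outputs $\operatorname{sign}(Y_u^--Y_u^+)$, where $\operatorname{sign}(0)=0$.

**Lemma 5.** *There is a diagonal matrix $D$, independent of $v$ and with entries in $[100/\eta,b]$, such that $B=CD$ satisfies*
$$\|C\,\mathrm{Vote}(v)-BCv\|\le b\big(\|Cv\|^2+\zeta\big),\tag{6}$$
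*where $\zeta\ge0$ and, conditionally on the past, $\mathbb E\zeta^2\le4^{-H}$.*

Thus a vote multiplies a small field by $B$, although no device knows this matrix.

**Boost.** For an integer $L\ge1$ and $|\lambda|\le b$, define
$$P_L(\lambda)=\mathbb P\big(\mathrm{Bin}(b^2L/25,\ \lambda^2/b^2)\ge L\big).$$
This is a polynomial in $\lambda$. Write $2^LP_L(\lambda)=\sum_{i=1}^{b^2L}q_{L,i}\lambda^i$.

**Lemma 6.** *We have $\sum_i|q_{L,i}|\le1$. On $[-b,b]$, $0\le P_L(\lambda)\le\min(1,|\lambda|)$. If $10\le|\lambda|\le b$, then $P_L(\lambda)\ge1-e^{-L}$.*

$\mathrm{Boost}_L(v)$ sets $v^0=v$, computes $v^{i+1}=\mathrm{Vote}(v^i)$ for $i<b^2L$, and returns $\sum_iq_{L,i}v^i$. By Lemma 6 the result lies in $[-1,1]^U$.

> **Algorithm 2** Amplify
>
> **Init:** $v_u=(X_u-X'_u)/2$, with independent private uniform signs $X_u,X'_u$. Set $\ell=\ell_0$.
>
> 1. While $\ell\le H-\ell_0$, set $L=\lfloor\min(\ell,H-\ell)/g\rfloor$, then $v\leftarrow\mathrm{Boost}_L(v)$ and $\ell\leftarrow\ell+L$.
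> 2. Return $\mathrm{Read}_\gamma(v)/a(\ell)$, with $\gamma=2^{-\ell_0}\eta/10$.

> **Algorithm 3** Amplify-then-Select
>
> **Init:** $J=\lceil q_*^{-2}\ln(1/\delta)\rceil$, with $q_*$ from Theorem 1.
>
> 1. Calibrate.
> 2. For $j=1,\dots,J$, run Amplify twice to get $f,f'$, and set $z^j=z(f,f')$.
> 3. Run Select on $z^1,\dots,z^J$.

All durations depend only on $N,K,\kappa,\varepsilon$, so the devices stay synchronized.

### C. Analysis of the algorithm

**Theorem 1.** ***Amplification.*** *There is $q_*>0$, with $1/q_*$ exponential, such that for every fixed $z\in[0,1]^U$ the output $f$ of Algorithm 2 satisfies*
$$\mathbb P(\|f-Cz\|\le\eta)\ge q_*.$$
*The algorithm uses at most $b^2H=O(\log N)$ votes and one reading.*

This leads to the main result.

**Theorem 2.** ***Regret upper bound.*** *There is $A\le\exp\big((2K\kappa/\varepsilon)^{O(1)}\big)$ such that, on every reciprocal network with $N\ge A$ and for every $T$, Algorithm 3 satisfies*
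$$R(T)\le\varepsilon T+A\,N\ln N.$$

Running the algorithm with $\varepsilon/2$ gives $\varepsilon$-learning time $O(N\log N)$, that is, $O(\log N)$ packets per device.

The two lower bounds below use $K=2$, $p_n=1/(4N)$ and $\theta=\xi=1$. They hold even if devices have identifiers, shared randomness and unlimited computing power.

**Theorem 3.** ***Matching lower bound.*** *For all large $N$, every algorithm and every $T\le N\ln N$, some reciprocal network has $R(T)\ge T/200$.*

Hence, for fixed $K\ge2$, $\kappa\ge4$ and $\varepsilon<1/200$, the optimal learning time on reciprocal networks is $\Theta(N\log N)$. Extra arms can be added as copies of existing ones.

**Theorem 4.** ***Lower bound without reciprocity.*** *There is an absolute constant $c>0$ with the following property. For every $N\ge4$, $\Delta\in(0,1]$, algorithm and $T\le cN^{3/2}$, some network with $c_{uu'}\in\{1-\Delta,1\}$ for all $n(u)\ne n(u')$ has*
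$$R(T)\ge\Delta T/128.$$

When $\Delta$ is small, every pair of devices interferes strongly in both directions, so the obstacle is not a lack of connectivity. An asymmetry of size $\Delta$ still raises the cost of accuracy better than $\Delta/128$ from $\log N$ to at least order $\sqrt N$ packets per device.

## V. Application to LoRa Networks

The model of [1] is the case $\theta_{(n,k)}=\theta^k$, with $c_{(n,k),(n',k')}=\mathbf 1\{k=k'\}$ for $n\ne n'$. Theorem 2 also covers any combination of:

- position-dependent decoding errors and energy penalties;
- symmetric leakage between channels or spreading factors;
- arbitrary spatial conflict graphs, possibly different on each channel;
- the sub-slots proposed in [1], when overlapping packets destroy each other.

It does not cover the capture effect, in which the stronger packet survives, because capture is not reciprocal. Theorem 4 shows that a logarithmic guarantee for such networks must use additional structure or additional feedback.

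## VI. Conclusion

Under reciprocal interference, acknowledgements alone bring a massive network close to its global optimum after $\Theta(\log N)$ packets per device. Without reciprocity, polynomially many packets can be necessary.

The results settle the dependence on $N$ in the reciprocal case. The constant $A$ is very large, and Algorithm 3 is not intended for deployment as it stands. It remains open whether the number of packets can be polynomial in $K/\varepsilon$, and what its exact order is for the networks of Theorem 4.

## References

[1] H. Dakdouk, R. Féraud, N. Varsier, P. Maillé, and R. Laroche, "Massive multi-player multi-armed bandits for IoT networks: An application on LoRa networks," *Ad Hoc Networks*, 2023.

[2] R. Bonnefoi, L. Besson, C. Moy, E. Kaufmann, and J. Palicot, "Multi-armed bandit learning in IoT networks: Learning helps even in non-stationary settings," *CROWNCOM*, 2017.

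[3] H. Richard, E. Boursier, and V. Perchet, "Constant or logarithmic regret in asynchronous multiplayer bandits with limited communication," *AISTATS*, 2024.

[4] S. Arroues-Paykin, E. Boursier, and V. Perchet, "Approximating optimal policies in heterogeneous asynchronous multi-player bandits," arXiv:2610.18514, 2026.

[5] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[6] W. Huang, R. Combes, and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," arXiv:2103.13059.

[7] K. Cohen, A. Nedić, and R. Srikant, "Distributed learning algorithms for spectrum sharing in spatial random access wireless networks," arXiv:1507.05664.

[8] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, 2014.

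[9] P. W. Goldberg, F. J. Marmolejo-Cossío, and Z. S. Wu, "Logarithmic query complexity for approximate Nash computation in large games," arXiv:1610.08906.

[10] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and L. Trevisan, "Find your place: Simple distributed algorithms for community detection," *SODA*, 2017.

[11] F. Mallmann-Trenn, C. Musco, and C. Musco, "Eigenvector computation and community detection in asynchronous gossip models," arXiv:1804.08548.

[12] K. Gomadam, V. R. Cadambe, and S. A. Jafar, "A distributed numerical approach to interference alignment and applications to wireless interference networks," *IEEE Trans. Inf. Theory*, 2011.

[13] O. Feinerman, B. Haeupler, and A. Korman, "Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication," arXiv:1311.3425.

[14] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.

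[15] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[16] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer, "PAC-Bayesian inequalities for martingales," *IEEE Trans. Inf. Theory*, 2012.

## Appendix: Proofs

### 1) Notations and standard facts

The operator $C$ is self-adjoint. The sum of its squared eigenvalues is $M^{-2}\sum c_{uu'}^2\le1$. Moreover,
$$\|Cv\|\le\max_u|(Cv)_u|\le\frac1M\sum_u|v_u|\le\|v\|.\tag{7}$$
For $x_n\in[0,1]$, comparing the products factor by factor gives
$$\Big|\prod_n(1-x_n)-e^{-\sum_nx_n}\Big|\le\frac12\sum_nx_n^2.\tag{8}$$

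Besides the usual tail bounds, we use three published facts.

- **Projected gradient** [16, Theorem 3.1]. Consider a concave function with $\beta$-Lipschitz gradient on a compact convex set of diameter $d$. After $I$ projected gradient steps of size $1/\beta$, its value is within $\beta d^2/(2I)$ of the maximum.
- **Efron–Stein** [17]. If $Y$ is a function of independent inputs and $Y^{(i)}$ is obtained by resampling input $i$, then $\operatorname{Var}Y\le\frac12\sum_i\mathbb E(Y-Y^{(i)})^2$.
- **Entropy inequality** [17]. For probability measures $\nu,\nu^0$ on a finite set, $\int V\,d\nu\le\mathrm{KL}(\nu\|\nu^0)+\ln\int e^V\,d\nu^0$.

### 2) Proof of Lemma 1

During calibration the expected number of transmissions per slot is at most $\delta/2$. So the success probability of link $u$ is within $\delta/2$ of $\theta_u$.

By Chernoff's bound, the link is used at least $16\delta^{-2}\ln M$ times, except with probability $M^{-4}$. Given this, Hoeffding's bound makes its sampling error at most $\delta/2$, except with probability $2M^{-8}$. Thus $|\hat\theta_u-\theta_u|\le\delta$ for all $u$ with probability at least $1-1/N$. On this event, $\theta_u\ge\delta$ on $U$ and $\theta_u\le3\delta$ off $U$.

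Since $p_{n(u)}\pi(z)_u=\Lambda z_u/M$, equations (2) and (8) give
$$|\mu(\pi(z))/\Lambda-F(z)|\le\delta+\kappa^2/(2N)\le2\delta.$$
In an optimal policy, replace the links outside $U$ by idling. This forfeits at most $3\delta\kappa\le3\delta\Lambda$ and can only help the other links. The last claim follows. ∎

### 3) Proof of Lemma 2

By the symmetry of $C$,
$$\nabla F(z)=\omega e^{-\Lambda Cz}-\Lambda C\big(z\omega e^{-\Lambda Cz}\big).$$
On $Z$ its coordinates lie in $[-\Lambda,1]$, so $F$ is $\Lambda$-Lipschitz there.

Let $z^*$ be a global maximizer of $F(z)-\frac\delta2\|z\|^2$ on $Z$. Then $F(z^*)\ge\max_ZF-\delta/2$. Put $y^*=z^*\omega e^{-\Lambda Cz^*}$.

As $Z$ is convex, $\langle\nabla F(z^*)-\delta z^*,z-z^*\rangle\le0$ for all $z\in Z$. This says that
$$z^*=\Pi_Z(\nabla F(z^*)/\delta)=z(Cz^*,Cy^*).$$
Projections are nonexpansive, so $\|z(f,f')-z^*\|\le2\Lambda\eta/\delta=\delta/(2\Lambda)$. The Lipschitz bound completes the proof. ∎

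### 4) Proof of Lemma 3

Use the inner product $[\sigma,\sigma']=\frac1N\sum_n\sigma_n\cdot\sigma'_n$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^J$. The weights
$$W_{nn'}=K^{-2}\sum_{u\in U_n,\,u'\in U_{n'}}c_{uu'}\in[0,1]$$
are symmetric, and $(\mathcal L\sigma)_n=\frac1N\sum_{n'}W_{nn'}(\sigma_n-\sigma_{n'})$. Hence $\mathcal L$ is self-adjoint, and
$$0\le\mathcal E(\sigma):=[\sigma,\mathcal L\sigma]=\frac1{2N^2}\sum_{n,n'}W_{nn'}|\sigma_n-\sigma_{n'}|^2\le[\sigma,\sigma].$$

*a) Optimization.* The function $G(\sigma)=[\varphi,\sigma]-\frac\beta2\mathcal E(\sigma)$ is concave, with $\beta$-Lipschitz gradient. If all devices put all their weight on candidate $j$, then $G=F(z^j)$.

With exact fields, step 1 is projected gradient ascent on a set of squared diameter at most $2$. Its result therefore has value at least $\max_jF(z^j)-\delta$.

The exact update is nonexpansive, because the eigenvalues of $\mathcal L$ lie in $[0,1]$. By (4) and Lemma 4, the readings perturb each update, in expected norm, by at most
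$$\gamma+\gamma\sqrt J+\Lambda\gamma\sqrt J/\beta\le3\gamma\sqrt J.$$
So the expected distance between the final exact and actual iterates is at most $3I\gamma\sqrt J$. On the feasible set, $G$ has Lipschitz constant at most $\sqrt J+\beta\le2\beta$. The actual final iterate $\sigma$ thus satisfies
$$\mathbb E\,G(\sigma)\ge\max_jF(z^j)-2\delta.\tag{9}$$

*b) Rounding.* For $u\in U_n$ and $j=j_n(s)$,
$$(Cz[s])_u\le(Cz^j)_u+\frac1M\sum_{u'}c_{uu'}\mathbf 1\{j_{n(u')}(s)\ne j\}.$$
Consequently,
$$F(z[s])\ge\frac1N\sum_n\varphi_n^{j_n(s)}-\frac\Lambda{N^2}\sum_{n,n'}W_{nn'}\mathbf 1\{j_n(s)\ne j_{n'}(s)\}.$$

The fraction of thresholds with $j_n(s)=j$ is within $1/Q$ of $\sigma_n^j$. Two devices disagree only if $s$ separates a pair of their corresponding partial sums. This happens for a fraction at most $J^2|\sigma_n-\sigma_{n'}|+J/Q$ of thresholds. Averaging and applying Cauchy–Schwarz,
$$\frac1Q\sum_sF(z[s])\ge[\varphi,\sigma]-\Lambda J^2\sqrt{2\mathcal E(\sigma)}-\frac{2\Lambda J}Q\ge G(\sigma)-\frac{\Lambda^2J^4}\beta-\delta.$$
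The last expression equals $G(\sigma)-2\delta$. Combine this with (9). ∎

### 5) Proofs of Lemmas 4 and 5

*a) One probe.* Put $h=Cv$ and $s_u=\theta_ue^{-2\alpha(C\mathbf 1)_u}$. Since $|h_u|\le(C\mathbf 1)_u\le1$,
$$s_ue^{\pm\alpha t}\in[\delta/3,1]\qquad\text{for }|t|\le|h_u|.$$

The number of tests of $u$ in a frame is binomial with mean $4m$, whatever $v$ is. So the probability $\chi$ that $u$ is complete does not depend on $v$. Chebyshev's inequality gives $\chi\ge1-1/m$.

Condition on all choices of device $n(u)$, and suppose $u$ is complete. Then $Y_u^+$ and $Y_u^-$ are independent, with laws $\mathrm{Bin}(m,s_u^\pm)$, where
$$s_u^\pm=\theta_u\prod_n\Big(1-\frac\alpha M\sum_{u'\in U_n}c_{uu'}(2\pm v_{u'})\Big).$$
By (8),
$$|s_u^\pm-s_ue^{\mp\alpha h_u}|\le1/(2N).\tag{10}$$

*b) Read.* The map $x\mapsto\ln\max(x,\delta/3)$ is $3/\delta$-Lipschitz, and $Y_u^\pm/m$ has standard deviation at most $1/(2\sqrt m)$. Each coordinate therefore has mean square error at most
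$$\frac1m+\Big(\frac3{2\alpha\delta}\Big)^2\Big(\frac1{\sqrt m}+\frac1N\Big)^2\le\frac{10}{\alpha^2\delta^2m}\le\gamma^2.$$
This proves Lemma 4.

*c) Mean of a vote.* For independent $Y\sim\mathrm{Bin}(m,s)$ and $Y'\sim\mathrm{Bin}(m,s')$, let $\Phi(s,s')=\mathbb E\operatorname{sign}(Y'-Y)$. This polynomial is antisymmetric. On $[0,1]^2$, its first partial derivatives are bounded by $2m$ and its second ones by $4m^2$.

With an independent $Y''\sim\mathrm{Bin}(m-1,s)$,
$$\partial_2\Phi(s,s)=m\,\mathbb P(Y-Y''\in\{0,1\})\ge m\sum_i\mathbb P(Y=i)^2\ge\frac{3\sqrt m}{16}.$$
For the first inequality, add an independent Bernoulli variable to $Y''$ to obtain an independent copy of $Y$. For the second, Chebyshev's inequality puts mass at least $3/4$ on at most $3\sqrt m$ values, and Cauchy–Schwarz applies. Also $\partial_2\Phi(s,s)\le m$.

Let $\psi_u(t)=\chi\,\Phi(s_ue^{-\alpha t},s_ue^{\alpha t})$. Then $\psi_u(0)=0$, and $|\psi_u''(t)|\le4m^2$ for $|t|\le|h_u|$. Moreover,
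$$d_u:=\psi_u'(0)=2\chi\alpha s_u\,\partial_2\Phi(s_u,s_u)\in\Big[\frac{\alpha\delta\sqrt m}{16},\,m\Big]\subset\Big[\frac{100}\eta,\,b\Big].$$
The matrix $D=\operatorname{diag}(d_u)$ does not depend on $v$.

Write $w=\mathrm{Vote}(v)$. Taylor's formula and (10) give $|\mathbb Ew_u-d_uh_u|\le2m^2h_u^2+2m/N$. By (7),
$$\|C\,\mathbb Ew-Bh\|\le2m^2\|h\|^2+2m/N.$$

*d) Fluctuation of a vote.* The $24\kappa mM$ slots of one probe are independent. Resample one slot, and let $X,X'$ be the sets of links used in its two versions. Only outputs of links in $X\cup X'$ can change. So each coordinate of the output's field changes by at most $2(|X|+|X'|)/M$.

The sum $|X|+|X'|$ has mean and variance at most $2$, hence second moment at most $6$. Efron–Stein bounds the variance of each coordinate by $288\kappa m/M$. Averaging $r$ probes gives
$$\mathbb E\|C(w-\mathbb Ew)\|^2\le288\kappa m/(rM).$$

Thus (6) holds with $\zeta=(2m/N+\|C(w-\mathbb Ew)\|)/b$. For $N\ge rK$,
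$$\mathbb E\zeta^2\le\frac{8m^2+576\kappa m}{b^2rM}\le\frac1{rM}\le4^{-H}.\qquad∎$$

### 6) Proof of Lemma 6

The binomial variable has mean $L\lambda^2/25$. Markov's inequality gives $P_L(\lambda)\le\min(1,\lambda^2/25)\le|\lambda|$. If $|\lambda|\ge10$, the mean is at least $4L$, and Chernoff's bound gives $1-P_L(\lambda)\le e^{-9L/8}$.

For the coefficients, put $n=b^2L/25$ and $t=b^{-2}$. Since $\binom nj\le\binom nL\binom{n-L}{j-L}$ for $j\ge L$, the absolute values of the coefficients of $P_L$ sum to at most
$$\sum_{j\ge L}\binom njt^j(1+t)^{n-j}\le\binom nLt^L(1+2t)^n\le\Big(\frac e{25}\Big)^Le^{2L/25}\le2^{-L}.\qquad∎$$

### 7) Proof of Theorem 1

**Lemma 7.** *Suppose $\|Cv\|\le a$, and every vote in $\mathrm{Boost}_L(v)$ has $\zeta\le\nu\le a$. Then*
$$\|C\,\mathrm{Boost}_L(v)-2^LP_L(B)Cv\|\le\Gamma^L(a^2+\nu).$$

*Proof.* Let $h^i=Cv^i$. We have $\|h^i\|\le1$ and $\|B\|\le b$. So (6) gives $\|h^{i+1}\|\le b(2\|h^i\|+\nu)$, and by induction $\|h^i\|\le(3b)^ia$.

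The errors $e_i=\|h^i-B^ih^0\|$ satisfy $e_0=0$ and
$$e_{i+1}\le be_i+b\big((3b)^{2i}a^2+\nu\big).$$
Therefore $e_i\le(3b)^{2i}(a^2+\nu)$. Now use $i\le b^2L$ and $\sum_i|q_{L,i}|\le1$. ∎

**Lemma 8.** *Let $v$ be the initial vector of Algorithm 2, $a=a(\ell_0)$ and $t=\eta/(10b)$. There is $q_0>0$, with $1/q_0$ exponential, such that for every $z\in[0,1]^U$ the event*
$$\|Cv/a\|\le4,\qquad\|BC(v/a-z)\|\le t\tag{11}$$
*has probability at least $q_0$.*

*Proof.* We have $M^{-1/2}\le a\le2M^{-1/2}$ and $\mathbb E\|CX\|^2\le1/M$. Thus $\|CX/a\|\le2$ with probability at least $3/4$. In that case, $BCX/a=CD(CX/a)$ lies in
$$\mathcal K=\{Cy:\|y\|\le2b\}.$$

At most $(16b/t)^2$ eigenvalues of $C$ exceed $t/(16b)$ in absolute value. So $\mathcal K$ lies within distance $t/8$ of a ball of radius $2b$ in a space of polynomial dimension. By the volume bound for coverings, $\mathcal K$ can be partitioned into at most $Q_0$ cells of diameter at most $t$, with $Q_0$ exponential.

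By Cauchy–Schwarz, with probability at least $(3/4)^2/Q_0\ge1/(2Q_0)$, both $X$ and $X'$ satisfy the norm bound and fall in the same cell. Then
$$\|Cv/a\|\le2,\qquad\|BCv/a\|\le t/2.\tag{12}$$

Next, form $\tilde v$ by overwriting each $v_u$ with $1$, independently with probability $az_u$. The coordinates of $\tilde v-v$ are independent, with means $az_u$ and second moments at most $4a$. Hence
$$\mathbb E\big\|C\big((\tilde v-v)/a-z\big)\big\|^2\le\frac4{aM}\le\frac4{\sqrt M}.$$
For $N$ above an exponential quantity, this norm is at most $t/(2b)$, except with probability $1/(4Q_0)$. Together with (12), this shows that $\tilde v$ satisfies (11) with probability at least $1/(4Q_0)$.

Since $\mathbb P(v_u=1)=1/4$, the likelihood ratio of $\tilde v$ with respect to $v$ has second moment $\prod_u(1+3a^2z_u^2)\le e^{12}$. By Cauchy–Schwarz, $v$ satisfies (11) with probability at least $q_0=e^{-12}/(16Q_0^2)$. ∎

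*a) Functions of $B$.* The operator $\hat C=D^{1/2}CD^{1/2}$ is self-adjoint, with spectrum in $[-b,b]$. For any polynomial $P$,
$$P(B)=D^{-1/2}P(\hat C)D^{1/2},\qquad P(B)C=D^{-1/2}P(\hat C)\hat CD^{-1/2}.$$
Taking maxima over $[-b,b]$, we obtain
$$\|P(B)\|\le b\max|P(\lambda)|,\qquad\|P(B)C\|\le\frac\eta{100}\max|\lambda P(\lambda)|.\tag{13}$$

*b) The schedule.* Let $\ell_0<\ell_1<\cdots$ be the successive levels. For each boost, put $j_i=\min(\ell_i,H-\ell_i)\ge\ell_0$ and $L_i=\lfloor j_i/g\rfloor\ge1$. Each integer occurs at most twice among the $j_i$.

There is at least one boost, since $H\ge2\ell_0$ under our assumption on $N$. The final level lies in $(H-\ell_0,H]$. Hence the number of votes is $b^2\sum_iL_i\le b^2H$.

Condition on an initial vector satisfying (11). Call the run *good* if, for every $i$, all votes of boost $i$ have $\zeta\le\nu_i:=2^{j_i/4-H}$. By Markov's inequality and (5), the run fails to be good with probability at most $\sum_ib^2j_i2^{-j_i/2}\le1/10$.

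*c) Accumulated error.* Consider a good run. Let $x_i$ be the value of $Cv/a(\ell_i)$ at level $\ell_i$, so that $\|x_0\|\le4$.

Suppose $\|x_i\|\le5b$, and apply Lemma 7 with $a=5b\,a(\ell_i)\ge\nu_i$. We have
$$\Gamma^{L_i}\le2^{j_i/4},\qquad a(\ell_i)\le2^{-j_i},\qquad\nu_i/a(\ell_i)\le2^{-3j_i/4}.$$
It follows that
$$\|x_{i+1}-P_{L_i}(B)x_i\|\le26b^22^{-j_i/2}.\tag{14}$$

Every product of the polynomials $P_{L_i}$ is bounded by $1$ on $[-b,b]$. By (13), all later boosts together multiply an error in (14) by at most $b$. With (5), this gives
$$\Big\|x_i-\prod_{i'<i}P_{L_{i'}}(B)\,x_0\Big\|\le\frac\eta{10}.\tag{15}$$
In particular $\|x_i\|\le4b+1\le5b$. So (14) and (15) hold throughout the run by induction.

*d) Comparison with the target.* Let $\Psi=\prod_iP_{L_i}$. By Lemma 6, $\Psi(\lambda)/\lambda$ is a polynomial bounded by $1$ on $[-b,b]$. Equations (11) and (13) give
$$\|\Psi(B)(x_0-Cz)\|\le b\|B(x_0-Cz)\|\le\eta/10.$$

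For $10\le|\lambda|\le b$, Lemma 6 and (5) give $1-\Psi(\lambda)\le\sum_ie^{-L_i}\le1/b$. Therefore $|\lambda(1-\Psi(\lambda))|\le10$ on all of $[-b,b]$. By (13),
$$\|\Psi(B)Cz-Cz\|\le\eta/10.$$

The final $x_i$ is thus within $3\eta/10$ of $Cz$. The final amplitude is at least $2^{-\ell_0}$, so the rescaled reading has root mean square error at most $\eta/10$. Its error exceeds $\eta/2$ with probability at most $1/25$. The theorem follows with $q_*=q_0/2$. ∎

### 8) Proof of Theorem 2

Condition on a successful calibration. The vectors $z^*,y^*$ of Lemma 2 are then fixed, and the $2J$ runs of Amplify are independent.

By Theorem 1 and Lemma 2, each candidate has value at least $\max_ZF-\delta$ with probability at least $q_*^2$. At least one does so with probability at least $1-\delta$. Since $0\le F\le1$,
$$\mathbb E\max_jF(z^j)\ge\max_ZF-2\delta.$$

By Lemmas 1 and 3, the expected throughput over a period of $Q$ exploitation slots is at least
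$$\mu^*-\Lambda(5\delta+2\delta+4\delta+2\delta).$$
A failed calibration costs at most $\kappa/N\le\Lambda\delta$ more in expectation. Complete periods therefore have regret at most $14\Lambda\delta=\varepsilon$ per slot.

Before exploitation, the algorithm performs one calibration, at most $2Jb^2H$ votes, and $2J+I(2J+1)$ readings. Each vote or reading lasts $M$ times an exponential number of slots. Since $H\le\ell_0+\log_2M$, the total is at most an exponential quantity times $N\ln N$. These slots, and those of one incomplete period, cost at most $\kappa$ each.

All lower bounds imposed on $N$ were exponential, so a single exponential $A$ suffices. ∎

### 9) Proof of Theorem 3

Label the arms $\pm1$ and idling $0$, and put $p=1/(4N)$. Draw independent uniform signs $\tau_n$, and set
$$c_{(n,k),(n',k')}=\mathbf 1\{k=k',\ \tau_n\ne\tau_{n'}\}.$$
This network is reciprocal. Assigning arm $\tau_n$ to device $n$ avoids all collisions, so $\mu^*=1/4$.

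Fix $t\le N\ln N$. Let $k_n$ be the action device $n$ would take in slot $t$ if active, and let $\iota$ be the fraction of devices with $k_n=0$. Since $(1-p)^j\le1-pj/2$ for $j\le N$, the conditional regret of this slot is at least
$$\frac\iota4+\frac{p^2}2\,\#\{(n,n'):k_n=k_{n'}\ne0,\ \tau_n\ne\tau_{n'}\}.\tag{16}$$

*a) Most devices have disjoint pasts.* Build the *cone* of $n$ by starting from $\{n\}$ and scanning slots $t-1,\dots,1$. Whenever a current member is active, add all devices active in that slot.

Each slot multiplies the expected size by at most $1+Np^2$. The final expected size is thus at most $N^{1/16}$, and the size exceeds $N^{1/4}$ with probability at most $N^{-3/16}$.

Two disjoint cones can first meet only in a slot where each has an active member. While both have size at most $N^{1/4}$, this has probability at most $p^2\sqrt N$ per slot. Two given distinct devices therefore have disjoint cones with probability $1-o(1)$, uniformly in $t$.

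*b) Symmetry.* Condition on all activations and all random seeds. By induction over slots, $k_n$ depends on $\tau$ only through the products $\tau_i\tau_{i'}$ within its cone.

If the cones of $n$ and $n'$ are disjoint, flipping all signs in the first preserves $k_n$ and $k_{n'}$ and reverses $\tau_n\tau_{n'}$. So exactly half of the probability of $\{k_n=k_{n'}\ne0\}$ lies in $\{\tau_n\ne\tau_{n'}\}$.

Counting the diagonal, at least $N^2(1-\iota)^2/2$ ordered pairs have $k_n=k_{n'}\ne0$. The expectation of (16) is therefore at least
$$\mathbb E\Big[\frac\iota4+\frac{(1-\iota)^2}{128}\Big]-o(1)\ge\frac1{128}-o(1).$$
Sum over $t\le T$ and choose a $\tau$ whose regret is at least the average. ∎

### 10) Proof of Theorem 4

Keep the notation $p,\tau_n,k_n$. For $n\ne n'$, set
$$c_{(n,k),(n',k')}=1-\Delta\mathbf 1\{k'=\tau_{n'}\}.$$
A device harms the others less on arm $\tau_n$, but its own success probability is the same on both arms.

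*a) Regret and correlation.* Starting from any actions, first move the idle devices to their arms $\tau_n$, one at a time. Each move earns at least $3p/4$ and costs the others at most $p/4$.

Then move each device playing $-\tau_n$ to $\tau_n$. Each such move gains at least $\frac34(N-1)p^2\Delta\ge p\Delta/8$. The conditional regret of a slot is therefore at least
$$\frac{p\Delta}8\,\#\{n:k_n\ne\tau_n\}\ge\frac{p\Delta}{16}\Big(N-\sum_n\tau_nk_n\Big).$$
It suffices to prove $\mathbb E\sum_n\tau_nk_n\le N/2$ in slot $t+1$, for every $t\le cN^{3/2}$.

*b) All devices sample nearly the same signal.* Fix all random seeds of the algorithm. Let $y_{n,s}=\bot$ if $n$ is inactive in slot $s$, and otherwise let $y_{n,s}\in\{0,1\}$ be its acknowledgement. Give an active but idle device a virtual acknowledgement, drawn with the probability it would have had. Its action in slot $t+1$ is then a fixed function $k_n(y_{n,\le t})$, which we extend to all of $\{\bot,0,1\}^t$.

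Let $\mathcal F_s$ contain $\tau$ and everything up to slot $s$. Let $\gamma_{i,s}\in\{0,1-\Delta,1\}$ be the harm caused by the intended action of device $i$ in slot $s$. Given $\mathcal F_{s-1}$, the symbol $y_{n,s}$ equals $\bot$ with probability $1-p$, and equals $1$ with probability $p\prod_{i\ne n}(1-p\gamma_{i,s})$.

Let $\nu_s$ be the same law with the product taken over all $i$. The two laws are within total variation distance $p^2$. Put $\nu=\nu_1\otimes\cdots\otimes\nu_t$, a random product measure.

*c) Replacing observations by a fixed word.* For $w\in\{\bot,0,1\}^t$, define
$$S_s(w)=\sum_n\tau_nk_n(y_{n,\le s},w_{>s}).$$
Put $V_0(w)=S_0(w)$ and $V_s(w)=S_s(w)-\mathbb E[S_s(w)\mid\mathcal F_{s-1}]$ for $s\ge1$. Let $V=\sum_{s=0}^tV_s$.

For fixed $w$, this conditional expectation averages the $s$-th argument of each $k_n$ under the conditional law of $y_{n,s}$. Because $\nu$ is a product measure, $\int S_{s-1}\,d\nu$ averages that argument under $\nu_s$. Thus, for every outcome,
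$$\int(S_s-V_s)\,d\nu\le\int S_{s-1}\,d\nu+2Np^2.$$
Summing over $s$ gives
$$\sum_n\tau_nk_n(y_{n,\le t})\le\int V\,d\nu+2Ntp^2.\tag{17}$$

*d) Change of measure.* The rest is a PAC-Bayesian martingale argument in the spirit of [18].

For fixed $w$, $V_0(w)$ is a sum of independent signs with coefficients in $[-1,1]$. For $s\ge1$, $S_s(w)$ differs by at most $2|\mathcal N_s|$ from its value when all devices are inactive in slot $s$, and that value is $\mathcal F_{s-1}$-measurable. So $|V_s(w)|\le2|\mathcal N_s|+1/2$.

The variable $|\mathcal N_s|$ is binomial with mean $1/4$ and independent of the past. Its exponential moments are bounded uniformly in $N$. Since $V_s(w)$ has conditional mean zero, there is an absolute constant $c_0$ such that, for $0<\lambda\le1$,
$$\mathbb E[e^{\lambda V_s(w)}\mid\mathcal F_{s-1}]\le e^{c_0\lambda^2},\qquad\text{hence}\qquad\mathbb Ee^{\lambda V(w)}\le e^{\lambda^2(N/2+c_0t)}.$$

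Let $\nu^0$ be the deterministic product measure giving $\bot,0,1$ the probabilities $1-p,p/2,p/2$. For every outcome, $\mathrm{KL}(\nu\|\nu^0)\le tp\ln2$. The entropy inequality and Jensen's inequality give
$$\mathbb E\int V\,d\nu\le\frac{tp}\lambda+\lambda\Big(\frac N2+c_0t\Big).$$
Take $\lambda=N^{-1/2}$. By (17),
$$\mathbb E\sum_n\tau_nk_n\le\frac{\sqrt N}2+\frac{(c_0+1)t}{\sqrt N}.$$
This is at most $N/2$ when $N\ge4$ and $t\le N^{3/2}/(4(c_0+1))$.

Each of the first $T$ slots therefore has regret at least $\Delta/128$ on average over $\tau$. Some $\tau$ then has $R(T)\ge\Delta T/128$. ∎
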